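\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb}

\title{An Exact Method With Uniformly Bounded Cost For Simulating Rapidly Decreasing Tempered Stable Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{prop}{Proposition}
\newtheorem{thrm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\rd}{\mathrm d}
\newcommand{\rE}{\mathrm E}
\newcommand{\rP}{\mathrm P}
\newcommand{\RDTS}{\mathrm{RDTS}}
\newcommand{\eqd}{\stackrel{d}{=}}
\DeclareMathOperator{\sinc}{sinc}

\begin{document}
\maketitle

\begin{abstract}
We give an exact simulation method for $p$-rapidly decreasing tempered stable distributions for all $\alpha<2$ and $p\ge1$, including those of infinite variation. The expected number of operations is bounded by an absolute constant, and every higher moment of this number is also bounded uniformly in the parameters. The same holds over all infinitely divisible distributions whose L\'evy density is monotone on each half-line, and hence over all self-decomposable distributions, if an inverse tail function and truncated moments can be evaluated.
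\end{abstract}

\section{Introduction}

Rapidly decreasing tempered stable (RDTS) distributions were proposed in \cite{KRBF} as models for financial returns. They combine the small jumps of a stable law with finite exponential moments of all orders. We study the larger class of $p$-RDTS distributions of \cite{G21}. These are infinitely divisible, have no Gaussian part, and have L\'evy density
\begin{equation}\label{eq: levy}
D|x|^{-1-\alpha}e^{-a^p|x|^p}1_{[x<0]}+Cx^{-1-\alpha}e^{-b^px^p}1_{[x>0]},
\end{equation}
where $\alpha<2$, $C,D\ge0$, and $a,b>0$. The RDTS case is $p=2$. We allow every $p\ge1$, so the classical tempered stable (CGMY) distributions are included.

Grabchak \cite{G21} gave an exact method for $\alpha<1$ and $p>1$. His main theorem, for $\alpha\in[0,1)$, writes a one-sided variable as two compound Poisson sums plus a truncated tempered stable variable, which can be simulated as in \cite{Chi} or \cite{DLQ}. When $b=1$, one of the sums has on average at least $C(p-1)/(e(p-\alpha)(1-\alpha))$ terms. The cost is therefore unbounded as $C\to\infty$ or $\alpha\uparrow1$, and the method does not apply when $\alpha\ge1$.

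For $\alpha\ge1$, the symmetric case with $p=2$ and $\alpha=1$ is treated in \cite{DLQ}, while the rejection method of \cite{G19} requires values of the pdf. An exact method for $p=1$ and $\alpha\in[1,2)$ was recently given in \cite{G26}. As noted in Section 5 of that paper, its expected number of iterations is not bounded over the parameters. Methods with uniformly bounded expected cost are known for $p=1$ and $\alpha\in[0,1)$, see \cite{D09}, \cite{QDZ}, and, for the gamma case, \cite{Dbook}. We know of none for $p>1$ or for $\alpha\ge1$.

In this paper we remove both the restriction on $\alpha$ and the dependence of the cost on the parameters. We use the real number model of \cite{Dbook}. One \emph{operation} is a draw of a uniform random variable, an arithmetic operation, a comparison, an integer part, or an evaluation of $\exp$, $\log$, $\sin$, $\cos$, $\arctan$, or a complete or incomplete gamma function. Incomplete gamma functions are also needed in \cite{G21}. The \emph{cost} of a run is its number of operations, including all set-up. We call an algorithm \emph{uniformly fast} over a set of inputs if, for every $q\ge1$, the $q$th moment of its cost is bounded over that set. The usual definition asks this only for $q=1$.

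\begin{thrm}\label{thrm: main}
There is an algorithm that simulates exactly from the $p$-RDTS distribution with L\'evy density \eqref{eq: levy} and any given mean, and that is uniformly fast over all $\alpha<2$, $p\ge1$, $C,D\ge0$, and $a,b>0$.
\end{thrm}

The difficulty is that the family contains distributions that are nearly Gaussian, nearly stable, nearly lattice, or spread over arbitrarily many scales. Some have atoms or unbounded densities. We handle this by revealing a geometric number of jumps, stopping at the first one that can be replaced by a fixed smooth random variable. After a random rescaling, what is left has a smooth pdf satisfying bounds that are free of the parameters, and we simulate it by rejection. For $\alpha\ge-1$ this uses only the monotonicity of the L\'evy density, and it gives the more general Theorem \ref{thrm: monotone}.

Several ingredients are classical. We use Khinchin's representation of a monotone density as a mixture of uniform densities, and the series representations and thinning surveyed in \cite{R01}. Splitting off a component of a distribution is the device of \cite{Num}, and smooth components are used in this way in \cite{BC}. Rejection with increasingly accurate approximations to the pdf is Devroye's series method \cite{Dbook}, which he applied to characteristic functions in \cite{D86}. He also studied the simulation of sums of iid variables in constant average time in \cite{D88}. Our approximations come from the Fourier series method, see \cite{AW}. What is new is the randomly stopped decomposition and the parameter-free bounds that it yields.

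We write $U(s,t)$ for the uniform distribution on $(s,t)$, and we set $\gamma(s,t)=\int_0^te^{-x}x^{s-1}\rd x$, $\Gamma(s,t)=\int_t^\infty e^{-x}x^{s-1}\rd x$, and $\sinc x=(\sin x)/x$. Two simple facts are used repeatedly. The first is
\begin{equation}\label{eq: sinc}
1-|\sinc x|\ge\min(x^2,1)/7 .
\end{equation}
It holds because $0<\sinc x\le1-x^2/6+x^4/120$ for $|x|\le1$ and $|\sinc x|\le\sin1<6/7$ for $|x|\ge1$. The second concerns a procedure that works in rounds, where the earlier rounds determine whether round $j$ is run. Suppose that round $j$ is run with probability at most $\pi_j$ and that, given the earlier rounds, its cost has $q$th moment at most $c_j^q$. By Minkowski's inequality,
\begin{equation}\label{eq: rounds}
\left(\rE[\mathrm{cost}^q]\right)^{1/q}\le\sum_{j\ge1}c_j\pi_j^{1/q}.
\end{equation}
In particular, uniformly fast rounds whose number is dominated by a fixed geometric distribution make a uniformly fast procedure.

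\section{Simulation when the L\'evy density is monotone}

Let $\lambda$ be a nonincreasing, right-continuous L\'evy density on $(0,\infty)$, and define the measure $\eta(\rd y)=-y\,\rd\lambda(y)$. Then $\lambda(x)=\int_{(x,\infty)}y^{-1}\eta(\rd y)$. Thus, for $U\sim U(0,1)$ and Borel $F\ge0$,
\begin{equation}\label{eq: khinchin}
\int_0^\infty F(x)\lambda(x)\rd x=\int_{(0,\infty)}\rE[F(yU)]\,\eta(\rd y).
\end{equation}
Taking $F(x)=\min(x^2,1)$ shows that $\eta$ is a L\'evy measure. For $t>0$ and $k\ge2$ let
$$
H(t)=\inf\{y>0:\eta((y,\infty))\le t\},\qquad M_k(t)=\int_t^\infty H(s)^k\rd s .
$$
The function $H$ is nonincreasing, and it maps Lebesgue measure on $\{H>0\}$ to $\eta$. Hence $M_k(t)<\infty$. Let $m$ be any function on $(0,\infty)$ with $m(t)-m(s)=\frac12\int_s^tH(x)\rd x$.

Let $T_1<T_2<\cdots$ be the arrival times of a Poisson process with rate $1$, let $U_1,U_2,\dots$ be iid $U(0,1)$ and independent of these, and set
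\begin{equation}\label{eq: series}
X=\lim_{t\to\infty}\Big(\sum_{T_j\le t}U_jH(T_j)-m(t)\Big).
\end{equation}
After any fixed time $t>0$, the increments of the expression in parentheses form a martingale with variance at most $M_2(t)/3$. So the limit exists almost surely. The limit of that martingale has characteristic function $e^{\psi_t}$, where
\begin{equation}\label{eq: psi}
\psi_t(z)=\int_t^\infty\rE\left[e^{izUH(s)}-1-izUH(s)\right]\rd s=\sum_{k=2}^\infty\frac{(iz)^kM_k(t)}{(k+1)!}.
\end{equation}
By \eqref{eq: khinchin}, $X$ is infinitely divisible with L\'evy density $\lambda$ and no Gaussian part. Every such distribution is obtained by adding a constant to $m$.

The smooth random variable that we use is
$$
B=\sum_{j=1}^\infty2^{-j}V'_j,\qquad V'_1,V'_2,\dots\mbox{ iid }U(-1,1),
$$
which goes back to \cite{JW} and \cite{Fab}. We have $|B|\le1$ and $B=(V_1'+B')/2$, where $B'$ is a copy of $B$ that is independent of $V_1'$. It follows that the pdf and characteristic function of $B$ are
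\begin{equation}\label{eq: u}
u(x)=\rP(|2x-B|\le1),\qquad \hat u(z)=\prod_{j=1}^\infty\sinc(2^{-j}z).
\end{equation}
In particular $u\le1$, which allows the following decomposition.

\begin{thrm}\label{thrm: decomp}
If $X$ is given by \eqref{eq: series}, then
\begin{equation}\label{eq: decomp}
X\eqd X_0+\frac r2B+R,\qquad X_0=\sum_{j=1}^{J-1}\frac{1+V_j}{2}H(T_j)+\frac r2-m(\tau),
\end{equation}
where\\
1. the pairs $(V_j,I_j)$ are iid and independent of $(T_j)$, with $V_j\sim U(-1,1)$, $I_j\in\{0,1\}$, and $\rP(I_j=1\,|\,V_j)=u(V_j)$;\\
2. $J=\min\{j:I_j=1\}$, $\tau=T_J$, and $r=H(\tau)$;\\
3. given all of these, $B$ and $R$ are independent, $B$ has pdf $u$, and $R$ has characteristic function $e^{\psi_\tau}$.\\
Further, $\rP(J>j)=2^{-j}$.
\end{thrm}

\begin{proof}
We have $\rP(I_j=1,V_j\in\rd v)=\frac12u(v)\rd v$. Thus $\rP(I_j=1)=1/2$ and, given $I_j=1$, $V_j$ has pdf $u$. Taking $U_j=(1+V_j)/2$ in \eqref{eq: series} gives
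$$
X=X_0+\frac r2V_J+\lim_{t\to\infty}\Big(\sum_{\tau<T_j\le t}U_jH(T_j)-\frac12\int_\tau^tH(s)\rd s\Big).
$$
Condition on $\{J=j\}$, on $T_1,\dots,T_j$, and on $V_1,\dots,V_{j-1}$. This fixes $X_0$ and $\tau$. The event $\{J=j\}$ depends only on $I_1,\dots,I_j$. Hence, conditionally, $V_j$ has pdf $u$, and $(T_{j+i}-T_j,U_{j+i})_{i\ge1}$ is a copy of $(T_i,U_i)_{i\ge1}$ that is independent of $V_j$. The limit therefore has characteristic function $e^{\psi_\tau}$ and is independent of $V_j$.
\end{proof}

To apply the theorem we must simulate the marks $I_j$ and the sum $rB/2+R$. By \eqref{eq: u}, the following algorithm returns $1$ with probability $u(v)$.\\

\noindent\textbf{Algorithm 1.}\\
\textbf{Step 1.} Simulate $B_l=\sum_{j\le l}2^{-j}V_j'$ for $l=1,2,\dots$ until $\big||2v-B_l|-1\big|>2^{-l}$.\\
\textbf{Step 2.} Return $1$ if $|2v-B_l|<1$ and $0$ if not.\\

Indeed, $|B-B_l|\le2^{-l}$, so the output is the indicator of $\{|2v-B|\le1\}$. If more than $l$ terms are needed, then $\big||2v-B|-1\big|\le2^{1-l}$. As $u\le1$, this has probability at most $2^{3-l}$. Thus Algorithm 1 is uniformly fast in $v$.

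For the sum $rB/2+R$, we isolate the properties that we need, since they will be used again in Section \ref{sec: neg}.

\begin{defn}
Let $\kappa$ be a positive integer, $\rho\in(0,1/2]$, and $S$ a random variable. The pair $(\rho,S)$ is \emph{$\kappa$-regular} if\\
(R1) $\rE[e^{S}]\le2$ and $\rE[e^{-S}]\le2$;\\
(R2) $|\rE[e^{izS}]|\le\exp\{1-\min(z^2,\rho^{-2})/\kappa^2\}$ for all $z\in\mathbb R$;\\
(R3) for all $z\in\mathbb R$ and $\epsilon\in(0,1)$, $\rE[e^{izS}]$ can be computed deterministically to within $\epsilon$ in at most $c_0(1+|z|+\log(1/\epsilon))^{c_0}$ operations.\\
Here $c_0$ is a sufficiently large absolute constant, fixed throughout.
\end{defn}

If $r=0$, then $R=0$ and nothing remains to be simulated. Otherwise we have the following.

\begin{lemma}\label{lemma: regular}
Fix $\tau$ with $r=H(\tau)>0$, and let $\sigma=(r^2+M_2(\tau))^{1/2}$ and $\rho=r/(2\sigma)$. If each $M_k(\tau)$ can be evaluated in a bounded number of operations, then $(\rho,R/\sigma)$ is $6$-regular.
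\end{lemma}

\begin{proof}
For $s\ge\tau$ we have $H(s)\le r\le\sigma$. Since $e^x-1-x\le x^2$ for $|x|\le1$, the formula for exponential moments in Theorem 25.17 of \cite{Sato} gives $\log\rE[e^{\pm R/\sigma}]\le M_2(\tau)/(3\sigma^2)\le1/3$. This proves (R1).

Next, let $x=\min(z^2,(2\rho)^{-2})$ and note that $M_2(\tau)/\sigma^2=1-4\rho^2$. By \eqref{eq: sinc} and $H(s)\le r$,
$$
-\mathrm{Re}\,\psi_\tau(z/\sigma)=\int_\tau^\infty\left(1-\sinc\frac{zH(s)}\sigma\right)\rd s\ge\frac{M_2(\tau)}{7\sigma^2}\,x=\frac{x-4\rho^2x}{7}\ge\frac{x-1}7 .
$$
Since $x\ge\min(z^2,\rho^{-2})/4$ and $28\le6^2$, (R2) follows.

Finally, $M_k(\tau)\le r^{k-2}M_2(\tau)\le\sigma^k$. If we stop the series \eqref{eq: psi} for $\psi_\tau(z/\sigma)$ at an index $l\ge\max(2,2e|z|)$, the error is at most $\sum_{k>l}(e|z|/k)^k\le2^{-l}$. Since $\mathrm{Re}\,\psi_\tau\le0$, the error after exponentiating is at most $2^{1-l}$. This gives (R3).
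\end{proof}

Now let $(\rho,S)$ be any $\kappa$-regular pair. Let $W=\rho B+S$, with $B$ and $S$ independent, and let $\phi$ be the characteristic function of $W$. For $n\ge1$ set
$$
A=2\kappa,\quad K=15A,\quad h(x)=Ke^{-|x|/2},\quad Z_n=4^{n+1}A,\quad \delta_n=2K2^{-n^2},
$$
and
$$
f_n(x)=\frac{1_{[|x|\le\pi n^2]}}{2\pi n^2}\ \mathrm{Re}\sum_{|k|\le n^2Z_n}\phi_{n,k}\,e^{-ikx/n^2},
$$
where $\phi_{n,k}$ approximates $\phi(k/n^2)$ to within $2^{-n^2}4^{-n-1}$.

\begin{lemma}\label{lemma: density}
The random variable $W$ has a continuously differentiable pdf $f$, and\\
1. $f\le h$;\\
2. $\sup_x|f_n(x)-f(x)|\le\delta_n$;\\
3. $f_n(x)$ can be computed in at most $c^n$ operations, where $c$ depends only on $\kappa$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq: decay}
|\phi(z)|\le(2^nA/|z|)^n,\qquad n\ge1,\ z\ne0.
\end{equation}
By \eqref{eq: u}, $|\hat u(w)|\le\min(1,2^{n(n+1)/2}|w|^{-n})$. With $y=\min(|z|,1/\rho)$, this gives $|z|^n|\hat u(\rho z)|\le2^{n(n+1)/2}y^n$. Using (R2) and then maximizing over $y$,
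$$
|z|^n|\phi(z)|\le e\,2^{n(n+1)/2}y^ne^{-y^2/\kappa^2}\le e\,2^{n(n+1)/2}\left(\frac{n\kappa^2}{2e}\right)^{n/2}.
$$
Since $n\le2^{n-1}$, the $n$th root of the right side is at most $\sqrt{e/2}\,\kappa2^n\le2^nA$. This proves \eqref{eq: decay}.

By Fourier inversion and \eqref{eq: decay} with $n=3$, $f$ exists, is continuously differentiable, and satisfies
$$
|f'|\le\frac1\pi\int_0^\infty z\min\left(1,(8A/z)^3\right)\rd z=\frac{96A^2}\pi\le31A^2 .
$$
So $f(x+t)\ge f(x)-31A^2t$ for $t\ge0$. Integrating over the $t$ for which the right side is positive, and then using Markov's inequality and (R1), gives
$$
\frac{f(x)^2}{62A^2}\le\rP(W>x)\le2e^{1/2}e^{-x}.
$$
As $124e^{1/2}<15^2$, part 1 holds for $x\ge0$. For $x<0$, apply the same argument to $-W$.

For part 2, if $|x|>\pi n^2$ then $f_n(x)=0$ and $f(x)\le Ke^{-\pi n^2/2}\le\delta_n$. Now let $|x|\le\pi n^2$. Part 1 and \eqref{eq: decay} justify the Poisson summation formula
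$$
\sum_{j\in\mathbb Z}f(x+2\pi n^2j)=\frac1{2\pi n^2}\sum_{k\in\mathbb Z}\phi(k/n^2)e^{-ikx/n^2}.
$$
By part 1, the terms on the left with $j\ne0$ add up to at most
$$
\frac{2Ke^{-\pi n^2/2}}{1-e^{-\pi}}\le K2^{-n^2}.
$$
By \eqref{eq: decay} with $n+1$ in place of $n$, the terms on the right with $|k|>n^2Z_n$ contribute at most
$$
\frac1\pi\int_{Z_n}^\infty\left(\frac{2^{n+1}A}z\right)^{n+1}\rd z=\frac{Z_n}{\pi n}2^{-(n+1)^2}\le A2^{-n^2}.
$$
Replacing $\phi(k/n^2)$ by $\phi_{n,k}$ in the other terms causes an error of at most $Z_n2^{-n^2}4^{-n-1}=A2^{-n^2}$. The three errors add up to less than $\delta_n$.

For part 3, note that $\hat u(w)=\hat u(2^{-l}w)\prod_{j\le l}\sinc(2^{-j}w)$ and $|1-\hat u(v)|\le|v|$. So the first $l$ factors approximate $\hat u(w)$ to within $2^{-l}|w|$. Together with (R3), this shows that each of the $2n^2Z_n+1$ coefficients costs at most a fixed polynomial in $Z_n+n^2$.
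\end{proof}

We can now simulate $W$ by rejection without ever evaluating $f$.\\

\noindent\textbf{Algorithm 2.}\\
\textbf{Step 1.} Draw $Y$ from the pdf $\frac14e^{-|x|/2}$ and an independent $U\sim U(0,1)$. Set $n=1$.\\
\textbf{Step 2.} While $|Uh(Y)-f_n(Y)|\le\delta_n$, increase $n$ by one.\\
\textbf{Step 3.} If $Uh(Y)<f_n(Y)$, return $Y$. If not, start again at Step 1.

\begin{prop}\label{prop: core}
Algorithm 2 simulates $\rho B+S$ exactly. For each $\kappa$, it is uniformly fast over all $\kappa$-regular pairs.
\end{prop}

\begin{proof}
If Step 2 goes beyond $n$, then $|Uh(Y)-f(Y)|\le2\delta_n$. Since $\rE[e^{|Y|/4}]=2$, this has probability at most
$$
\rE\left[\min\left(1,\frac{4\delta_n}{h(Y)}\right)\right]\le\rE\left[\sqrt{\frac{4\delta_n}{h(Y)}}\right]=4\sqrt{\delta_n/K}\le6\cdot2^{-n^2/2}.
$$
Thus Step 2 ends almost surely. When it does, part 2 of Lemma \ref{lemma: density} shows that $Y$ is accepted if and only if $Uh(Y)<f(Y)$. Since $f\le h$, the output has pdf $f$, and each iteration accepts with probability $1/(4K)=1/(120\kappa)$. By \eqref{eq: rounds}, the $L^q$ norm of the cost of one iteration is at most a constant times
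$$
\sum_{n\ge1}c^n\left(6\cdot2^{-(n-1)^2/2}\right)^{1/q},
$$
which is finite and depends only on $\kappa$ and $q$. Applying \eqref{eq: rounds} again, now to the iterations, completes the proof.
\end{proof}

Combining these pieces gives the method for simulating $X$.\\

\noindent\textbf{Algorithm 3.}\\
\textbf{Step 1.} For $j=1,2,\dots$ simulate $H(T_j)$, $V_j$, and, by Algorithm 1, $I_j$. Stop when $I_j=1$.\\
\textbf{Step 2.} Compute $X_0$ from \eqref{eq: decomp}. If $r=0$, return $X_0$.\\
\textbf{Step 3.} Compute $\sigma$ and $\rho$ as in Lemma \ref{lemma: regular}, simulate $W=\rho B+R/\sigma$ by Algorithm 2 with $\kappa=6$, and return $X_0+\sigma W$.

\begin{thrm}\label{thrm: monotone}
Algorithm 3 simulates $X$ exactly. If each evaluation of $H$, $m$, or $M_k$ counts as one operation, then it is uniformly fast over all nonincreasing L\'evy densities on $(0,\infty)$.
\end{thrm}

\begin{proof}
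Exactness follows from Theorem \ref{thrm: decomp}, Lemma \ref{lemma: regular}, and Proposition \ref{prop: core}. Steps 1 and 2 amount to $J$ uniformly fast rounds, and $\rP(J>j)=2^{-j}$. Given their outcome, the moments of the cost of Step 3 are bounded by Proposition \ref{prop: core} with $\kappa=6$.
\end{proof}

\section{Simulation when $\alpha\in[-1,2)$}

Write $\RDTS_\alpha^p(C)$ for the $p$-RDTS distribution with $D=0$, $b=1$, and mean zero. If $X_1\sim\RDTS_\alpha^p(Cb^\alpha)$ and $X_2\sim\RDTS^p_\alpha(Da^\alpha)$ are independent, then $X_1/b-X_2/a$ has L\'evy density \eqref{eq: levy} and mean zero. So it suffices to prove Theorem \ref{thrm: main} for $\RDTS_\alpha^p(C)$ with $C>0$. When $\alpha<1$, adding $Cp^{-1}\Gamma((1-\alpha)/p)$ gives the nonnegative version used in \cite{G21}.

Let $\alpha\in[-1,2)$ and $p\ge1$. Then $\lambda(x)=Cx^{-1-\alpha}e^{-x^p}$ is decreasing and
$$
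\eta(\rd y)=C(1+\alpha+py^p)y^{-1-\alpha}e^{-y^p}\rd y .
$$
We need to carry out Algorithm 3 with only the operations listed in the introduction. Mean zero corresponds to $m(t)=\frac12\int_0^tH(s)\rd s$. Since $\eta$ has no atoms, $m(\tau)$ and $M_k(\tau)$ depend on $\tau$ only through $r=H(\tau)$:
\begin{align*}
m(\tau)&=\frac12\int_r^\infty y\,\eta(\rd y)=\frac C2\left[\frac{1+\alpha}p\,\Gamma\Big(\frac{1-\alpha}p,r^p\Big)+\Gamma\Big(\frac{1-\alpha}p+1,r^p\Big)\right],\\
M_k(\tau)&=\int_0^ry^k\eta(\rd y)=C\left[\frac{1+\alpha}p\,\gamma\Big(\frac{k-\alpha}p,r^p\Big)+\gamma\Big(\frac{k-\alpha}p+1,r^p\Big)\right].
\end{align*}
This includes the case $r=0$, which occurs only when $\alpha<0$.

It remains to simulate $H(T_1),H(T_2),\dots$ without evaluating $H$. These are the points of a Poisson process with intensity $\eta$ in decreasing order, followed by zeros if the points run out. The map $w=y^p$ takes $\eta$ to
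$$
C\frac{1+\alpha}pw^{-1-\alpha/p}e^{-w}\rd w+Cw^{-\alpha/p}e^{-w}\rd w .
$$
We may simulate the two terms independently and merge the results. It is thus enough to list, in decreasing order, the points of a Poisson process with intensity $cw^{-\beta}e^{-w}$, where $c>0$ and $\beta\in[-1,3]$.

On $(0,1)$ we thin the intensity $cw^{-\beta}$. On $(1,\infty)$ we substitute
$$
w=G(t)=1+t-\beta\log(1+t/4),\qquad t>0.
$$
We have $G(0)=1$ and $1/4\le G'\le5/4$, so $1\le G(t)/(1+t/4)\le5$. In the variable $t$ the intensity is $ce^{-1-t}\theta(t)$, where
$$
\theta(t)=\left(\frac{1+t/4}{G(t)}\right)^\beta G'(t)\in\left[\frac1{500},\frac{25}4\right].
$$
It can therefore be obtained by thinning the intensity $7ce^{-1-t}$. In the next algorithm, $(E_i)$ and $(E_i')$ are the arrival times of independent Poisson processes with rate $1$.\\

\noindent\textbf{Algorithm 4.}\\
\textbf{Step 1.} For $i=1,2,\dots$, as long as $t_i=\log(7c/E_i)-1$ is positive, output $G(t_i)$ with probability $\theta(t_i)/7$.\\
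\textbf{Step 2.} For $i=1,2,\dots$, as long as $1+(\beta-1)E_i'/c$ is positive, let $w_i=(1+(\beta-1)E'_i/c)^{1/(1-\beta)}$, or $w_i=e^{-E_i'/c}$ if $\beta=1$. Output $w_i$ with probability $e^{-w_i}$.\\

Here $w_i$ solves $c\int_{w_i}^1w^{-\beta}\rd w=E_i'$, so the outputs are the required points in decreasing order. We pause the algorithm after each output. Each candidate costs a bounded number of operations and, given the past, is output with probability at least $1/3500$. Hence finding the next point, or finding that none is left, is uniformly fast given the past. The merge needs two such calls for $H(T_1)$ and at most one for each later $H(T_j)$. The proof of Theorem \ref{thrm: monotone} now applies unchanged, and this proves Theorem \ref{thrm: main} for $\alpha\in[-1,2)$.

\section{Simulation when $\alpha<-1$}\label{sec: neg}

Here the L\'evy density is not monotone. As observed in \cite{G21}, the distribution is, up to a shift, that of $\sum_{j=1}^N\zeta_j$, where $N$ is Poisson with mean $Cp^{-1}\Gamma(|\alpha|/p)$ and, independently, the $\zeta_j$ are iid with pdf
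$$
g_0(x)=\frac{p}{\Gamma(|\alpha|/p)}x^{|\alpha|-1}e^{-x^p},\qquad x>0.
$$
Since $N$ may be arbitrarily large, we cannot add up all of the terms. Instead, we adapt the stopping argument of Theorem \ref{thrm: decomp}.

For $p\ge1$ the pdf $g_0$ is log-concave, with mode $x_0=((|\alpha|-1)/p)^{1/p}$. Let $s=g_0(x_0)$ and $\xi_j=s(\zeta_j-x_0)$, so that $\sum_{j\le N}\zeta_j=Nx_0+s^{-1}\sum_{j\le N}\xi_j$. The $\xi_j$ have a log-concave pdf $g$ with maximum $g(0)=1$, and their mean is
$$
\mu=s\left(\frac{\Gamma((|\alpha|+1)/p)}{\Gamma(|\alpha|/p)}-x_0\right).
$$

We use two results of Devroye. By \cite{D84}, every log-concave pdf with maximum $g(0)=1$ satisfies $g(x)\le\min(1,e^{1-|x|})$. So $\xi_j$ can be simulated by rejection with acceptance probability $1/4$, and
\begin{equation}\label{eq: Q}
\rE\left[\xi_1^2e^{|\xi_1|/2}\right]\le2e\int_0^\infty x^2e^{-x/2}\rd x=32e<87 .
\end{equation}
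By \cite{D87}, a log-concave distribution on the integers with known mode can be simulated by rejection, with acceptance probability bounded below by an absolute constant and with a bounded number of operations and evaluations of the mass function per iteration. Thus the simulation of $N$ is uniformly fast.

If $g(1/4)<1/2$, then log-concavity gives $g(x)\le2^{-4x}$ for $x\ge1/4$, and so $\int_0^\infty g(x)\rd x\le1/4+1/(8\log2)<1/2$. The same holds on the negative half-line. Hence $g(1/4)\ge1/2$ or $g(-1/4)\ge1/2$. Evaluating these gives an $x_1\in\{-1/8,1/8\}$ such that
\begin{equation}\label{eq: minor}
g(x)\ge1/2\quad\mbox{for }|x-x_1|\le1/8 .
\end{equation}
Given $\xi_j$, let $I_j=1$ with probability $u(8(\xi_j-x_1))/(2g(\xi_j))$ and $I_j=0$ otherwise. This probability is zero when $|\xi_j-x_1|>1/8$. Otherwise, by \eqref{eq: minor}, $I_j$ can be simulated with Algorithm 1 and one more uniform random variable. We have $\rP(I_j=1,\xi_j\in\rd x)=\frac12u(8(x-x_1))\rd x$. So $\rP(I_j=1)=1/16$ and, given $I_j=1$, $\xi_j\eqd x_1+B/8$.

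Let $J=\min\{j:I_j=1\}$. On $\{J\le N\}$ set
$$
N'=N-J,\qquad\sigma=8\sqrt{N'+1},\qquad\rho=\frac1{8\sigma},\qquad S=\frac1\sigma\sum_{j=J+1}^N(\xi_j-\mu).
$$
Given $N$, $J$, and $\xi_1,\dots,\xi_{J-1}$, the variables $\xi_{J+1},\dots,\xi_N$ are iid with pdf $g$ and are independent of $\xi_J$. Thus, conditionally,
\begin{equation}\label{eq: decomp2}
\sum_{j=1}^N\xi_j\eqd\sum_{j=1}^{J-1}\xi_j+x_1+N'\mu+\sigma(\rho B+S),
\end{equation}
where $B$ and $S$ are independent.

\begin{lemma}\label{lemma: regular2}
For every value of $N'$, the pair $(\rho,S)$ is $480$-regular.
\end{lemma}

\begin{proof}
For $|t|\le1/2$, \eqref{eq: Q} gives $\rE[e^{t\xi_1}]\le1+t\mu+87t^2/2\le e^{t\mu+87t^2/2}$. Taking $t=\pm1/\sigma$ shows that $\rE[e^{\pm S}]\le e^{87/128}<2$, which is (R1).

Let $\chi$ be the characteristic function of $\xi_1$, and let $w=z/\sigma$ and $x=\min(z^2,\rho^{-2})$. By \eqref{eq: minor}, $g$ is a mixture that gives weight $1/8$ to a uniform pdf on an interval of length $1/4$. Since $w/8=\rho z$, \eqref{eq: sinc} gives
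$$
|\chi(w)|\le\frac78+\frac18|\sinc(\rho z)|\le e^{-\rho^2x/56}.
$$
Further, $N'\rho^2x\ge(N'+1)\rho^2x-1=x/4096-1$. Since $56\cdot4096\le480^2$, (R2) follows.

For (R3), let $L=2\log(8(1+z^2)/\epsilon)$, $l=1+\lceil2e(1+|z|)L\rceil$, and
$$
\tilde\chi=1+iw\mu+\sum_{k=2}^l\frac{(iw)^k}{k!}\rE\left[\xi_1^k1_{[|\xi_1|\le L]}\right].
$$
Apply Taylor's theorem to $e^{iw\xi_1}$, to first order on $\{|\xi_1|>L\}$ and to order $l$ on $\{|\xi_1|\le L\}$. With \eqref{eq: Q} and $|w|\le|z|$, this gives
$$
|\tilde\chi-\chi(w)|\le87w^2\left(e^{-L/2}+\frac{(|z|L)^{l-1}}{(l-1)!}\right)\le87w^2\left(e^{-L/2}+2^{1-l}\right).
$$
Since $87N'w^2\le2z^2$ and $2^{1-l}\le e^{-L/2}$, we get $N'|\tilde\chi-\chi(w)|\le\epsilon/2$. As $|\chi(w)|\le1$, it follows that
$$
\big|\tilde\chi^{N'}-\chi(w)^{N'}\big|\le(1+|\tilde\chi-\chi(w)|)^{N'}-1\le e^{\epsilon/2}-1\le\epsilon .
$$
Thus $e^{-iN'w\mu}\tilde\chi^{N'}$ is within $\epsilon$ of $\rE[e^{izS}]$. In polar form, the power takes a bounded number of operations. The truncated moments of $\xi_1$ are obtained in $O(l^2)$ operations from the binomial theorem and
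$$
\rE\left[\zeta_1^k1_{[x_-\le\zeta_1\le x_+]}\right]=\frac{\gamma((|\alpha|+k)/p,x_+^p)-\gamma((|\alpha|+k)/p,x_-^p)}{\Gamma(|\alpha|/p)},
$$
where $x_\pm=\max(0,x_0\pm L/s)$. This proves (R3).
\end{proof}

\noindent\textbf{Algorithm 5.}\\
\textbf{Step 1.} Simulate $N$. Then simulate $(\xi_j,I_j)$ for $j=1,\dots,N$, stopping early if $I_j=1$.\\
\textbf{Step 2.} If no $I_j$ equals $1$, let $Q=\sum_{j\le N}\xi_j$. Otherwise, simulate $\rho B+S$ by Algorithm 2 with $\kappa=480$, and let $Q$ be the right side of \eqref{eq: decomp2}.\\
\textbf{Step 3.} Return $Nx_0+Q/s-Cp^{-1}\Gamma((|\alpha|+1)/p)$.\\

By \eqref{eq: decomp2}, the output has distribution $\RDTS_\alpha^p(C)$. Step 1 is uniformly fast because $\rP(J>j)=(15/16)^j$, and Step 2 is uniformly fast by Lemma \ref{lemma: regular2} and Proposition \ref{prop: core}. This completes the proof of Theorem \ref{thrm: main}.

\section{Discussion}

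An increment of a $p$-RDTS L\'evy process over a time $t$ has $C$ and $D$ replaced by $tC$ and $tD$. By Theorem \ref{thrm: main}, the process can therefore be simulated exactly at any $n$ increasing times at an expected cost of at most an absolute constant times $n$, however long or short the steps are.

Theorem \ref{thrm: monotone} extends to every infinitely divisible distribution on $\mathbb R$ whose L\'evy density is monotone on each half-line: take the difference of two independent outputs and add a normal random variable. These are the $s$-self-decomposable distributions of \cite{Jur}. They include all self-decomposable distributions, and all univariate $p$-tempered $\alpha$-stable distributions \cite{G12} with $p>0$ and $\alpha\ge-1$. The extension to $p$-tempered $\alpha$-stable distributions was raised in \cite{G21}. In this generality our bound counts evaluations of $H$, $m$, and $M_k$, whose own cost depends on the family.

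The constants in our bounds are large, and we have neither optimized them nor tested the algorithms numerically. For moderate parameter values, we expect the methods of \cite{G21} and \cite{G26} to be faster where they apply. Our results also assume exact real arithmetic. In floating point, the power series used to verify (R3) would require extra precision when $|z|$ is large. It would be useful to find a uniformly fast method with small constants, and to extend Theorem \ref{thrm: monotone} to several dimensions.

\end{document}
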